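\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zbar}{\overline{Z}}

\title{Exactness and Optimality Gaps for Sparse PCA from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA (SPCA) asks for the $k\times k$ principal submatrix of an $n\times n$ covariance matrix whose top eigenvalue is greatest. Li and Xie proved that two mixed-integer semidefinite programs (MISDPs) model SPCA exactly, and that their continuous relaxations lose a factor of at most $\min\{k,n/k\}$. We derive these four statements from one inequality: in either program, a feasible point with selection vector $z$ has value at most $\min\{k,\|z\|_0/k\}$ times the SPCA optimum. The gap follows from $\|z\|_0\le n$, and exactness from $\|z\|_0=k$. The proof takes half a page and uses no auxiliary program, disjunctive reformulation or duality. The same estimates shorten the analysis of their Benders relaxation and their mixed-integer linear program (MILP), and bound the gap of the second MISDP by $\sqrt{2k}$.

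\medskip
\noindent\textit{Key words:} Sparse PCA, Mixed-Integer Program, Semidefinite Program, Optimality Gap
\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric positive semidefinite and let $k\in[n]$. The subject of this note is the problem
\begin{equation}\label{spca}
\text{(SPCA)}\quad w^*:=\max\big\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\big\}
=\max_{S\subseteq[n],\,|S|=k}\lambda_{\max}(A_{S,S}).
\end{equation}
By continuity, requiring $\|x\|_0=k$ gives the same supremum. The main result of Li and Xie \cite{LX}, stated there as Theorems 1, 2, 4 and 5, is that each of two MISDPs has optimal value $w^*$ and has a continuous relaxation with value between $w^*$ and $\min\{k,n/k\}w^*$. We give a simpler proof of a slightly stronger statement. All theorem numbers and comparisons refer to the August 2020 arXiv version of \cite{LX}.

\subsection{Relevant Literature}
\noindent\textbf{Exact Mixed-Integer Programs:} MISDP models of SPCA were given by Gally and Pfetsch \cite{GP}, by Bertsimas, Cory-Wright and Pauphilet \cite{BCP}, and in \cite{LX}. Exactness is proved in \cite{BCP} by splitting a feasible matrix into sparse rank-one matrices. Li and Xie reach their first model through a bilinear program, which they linearize by disjunctive programming. They reach the second by proving that a weaker MISDP is exact and then adding inequalities that its rank-one solutions satisfy.

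\smallskip
\noindent\textbf{Convex Relaxations:} The basic semidefinite relaxation is due to d'Aspremont et al.\ \cite{AEJL}. The gap proofs in \cite{LX} are separate from the exactness proofs, and obtain the factor $n/k$ by averaging over all $k$-subsets. Del Pia and Zhou \cite{DZ} obtain that factor by deleting one index at a time. Cifuentes and Li \cite{CL} prove a bound of the same form, with a third, data-dependent term, for a different relaxation.

\smallskip
\noindent\textbf{Approximation Algorithms:} Chan, Papailiopoulos and Rubinstein \cite{CPR} get the ratio $k/n$ by keeping the $k$ largest entries of an eigenvector, and the ratio $1/\sqrt{k}$ by keeping those of a column. We borrow this truncation idea. We apply it to the formula \eqref{lam} below, whose use for SPCA goes back at least to d'Aspremont, Bach and El Ghaoui \cite{ABE}.

\subsection{Summary of Contributions}
The simplification comes from running the $n/k$ argument on the support of $z$ instead of on all of $[n]$. For binary $z$ the resulting factor is $1$, so the gap proof also shows that neither MISDP exceeds $w^*$.
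\begin{enumerate}[(i)]
\item Theorem~\ref{main} proves exactness and the gap for both MISDPs at once. Its estimates for the factor $k$ and its rank-one feasible points are essentially those of \cite{LX}, where they were already short. The saving is that both derivations of exactness and the subset count disappear.
\item Corollary~\ref{benders} recovers the bound for the Benders relaxation without conic duality.
\item Proposition~\ref{sharp} strengthens the gap of the second MISDP, and Theorem~\ref{milp} reproves the MILP guarantees with smaller constants. Theorem~\ref{main} uses neither.
\end{enumerate}
Table~\ref{tab} compares the arguments. No result of \cite{LX} is assumed.

\begin{table}[ht]
\centering\small
\caption{Comparison of Proofs}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.1cm}|p{6.3cm}|p{4.3cm}|}
\hline
\textbf{Result of \cite{LX}} & \textbf{Argument there} & \textbf{Argument here}\\ \hline
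Exactness of (I), Thm.~1 & Bilinear program, then disjunctive linearization & \eqref{key} with $\|z\|_0=k$, and one feasible point\\ \hline
Exactness of (II), Thm.~4 & Auxiliary MISDP, rank-one optimum, valid inequalities & The same\\ \hline
Both gaps, Thms.~2 and 5 & Separate proofs, with a count over all $k$-subsets & \eqref{key} with $\|z\|_0\le n$\\ \hline
Benders bound, Thm.~3 & Strong duality, with interior and boundary cases & A convex combination of two estimates\\ \hline
MILP gap, Thm.~7 & Reduction to $\epsilon=0$, trigonometric maximization & One norm inequality\\ \hline
\end{tabular}
\end{table}

\noindent\textit{Organization:} Section~\ref{sec:misdp} treats the two MISDPs, Section~\ref{sec:milp} treats the MILP, and Section~\ref{sec:end} concludes. The whole proof of the main result is in Section~\ref{sec:main}.

\smallskip
\noindent\textit{Notation:} Write $[n]=\{1,\dots,n\}$, and let $\|z\|_0$ be the size of the support $\supp(z)$. Fix any factorization $A=C^\top C$, where $C$ has columns $c_1,\dots,c_n\in\R^d$; the Cholesky factor used in \cite{LX} is one choice. The cone of positive semidefinite $d\times d$ matrices is $\mathcal S^d_+$. The fractional and binary selection vectors form the sets
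\[
\Zbar:=\Big\{z\in[0,1]^n:\ \sum_{i}z_i=k\Big\},\qquad Z:=\Zbar\cap\{0,1\}^n .
\]

\section{Exact MISDP Formulations (I) and (II)}\label{sec:misdp}
The two programs of Li and Xie are
\begin{align}
&\max_{\substack{z\in Z\\ X,W_1,\dots,W_n\in\mathcal S^d_+}}
\Big\{\sum_{i}c_i^\top W_ic_i:\ \tr X=1,\ X\succeq W_i,\ \tr W_i=z_i,\ \forall i\Big\},\tag{I}\\
&\max_{\substack{z\in Z\\ X\in\mathcal S^n_+}}
\Big\{\tr(AX):\ \tr X=1,\ \sum_jX_{ij}^2\le X_{ii}z_i,\ \Big(\sum_j|X_{ij}|\Big)^2\le kX_{ii}z_i,\ \forall i\Big\}.\tag{II}
\end{align}
Their continuous relaxations replace $Z$ by $\Zbar$.

\subsection{Exactness and Optimality Gap}\label{sec:main}
We need two facts from linear algebra. First, let $C_T$ consist of the columns indexed by $T\subseteq[n]$. The matrices $C_T^\top C_T=A_{T,T}$ and $C_TC_T^\top=\sum_{i\in T}c_ic_i^\top$ have the same nonzero eigenvalues, so
\begin{equation}\label{lam}
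\lambda(T):=\lambda_{\max}(A_{T,T})=\max_{\|u\|_2=1}\ \sum_{i\in T}(c_i^\top u)^2 .
\end{equation}
In particular, $\|c_i\|_2^2\le w^*$ for every $i$. Second, writing $X\succeq0$ as a sum of matrices $uu^\top$ shows that
\begin{equation}\label{trace}
\tr(MX)\le\lambda_{\max}(M)\tr X\qquad\text{for every symmetric }M.
\end{equation}

\begin{theorem}\label{main}
In the continuous relaxation of either {\rm(I)} or {\rm(II)}, the objective value $v$ of any feasible point satisfies
\begin{equation}\label{key}
v\le\min\Big\{k,\ \frac{\|z\|_0}{k}\Big\}\,w^*,
\end{equation}
and some feasible point with $z\in Z$ has $v=w^*$. Hence both MISDPs have optimal value $w^*$, and both relaxation values lie between $w^*$ and $\min\{k,n/k\}\,w^*$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the factor $\|z\|_0/k$.} Let $T=\supp(z)$, so that $|T|\ge k$. For $i\notin T$, the constraints force $W_i=0$ in (I), and force row and column $i$ of $X$ to vanish in (II). By \eqref{trace},
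\[
\text{(I):}\quad v\le\sum_{i\in T}c_i^\top Xc_i\le\lambda(T),
\qquad\qquad
\text{(II):}\quad v=\tr(A_{T,T}X_{T,T})\le\lambda(T).
\]
By \eqref{lam}, $\lambda(T)$ is a sum of $|T|$ numbers $(c_i^\top u)^2$, any $k$ of which total at most $w^*$. Their mean is at most the mean of the $k$ largest, so
\begin{equation}\label{mean}
\lambda(T)\le\frac{|T|}{k}\,w^*.
\end{equation}

\noindent\textbf{Step 2: the factor $k$.} In (I), \eqref{trace} gives $v\le\sum_i\|c_i\|_2^2z_i\le kw^*$. In (II), since $|A_{ij}|=|c_i^\top c_j|\le w^*$,
\[
v\le w^*\sum_{i,j}|X_{ij}|\le w^*\sum_i\sqrt{kX_{ii}z_i}\le w^*\sum_i\frac{kX_{ii}+z_i}{2}=kw^*.
\]

\noindent\textbf{Step 3: attainment.} Let $z\in Z$ have support $T$. In (I), take $X=uu^\top$ and $W_i=z_iX$, where $u$ attains \eqref{lam}. In (II), take $X=xx^\top$, where $x$ is a unit top eigenvector of $A_{T,T}$ padded with zeros. Row $i$ of $xx^\top$ has squared $\ell_2$-norm $x_i^2=X_{ii}z_i$ and at most $k$ nonzero entries, so its squared $\ell_1$-norm is at most $kX_{ii}z_i$. Thus both points are feasible. Both have value $\lambda(T)$, which equals $w^*$ for the best $T$.
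\end{proof}

Two further claims of \cite{LX} can be read off from this proof.
\begin{enumerate}[(i)]
\item Step 2 bounds $\sum_{i,j}|X_{ij}|$ by $k$. So the relaxation of (II) is at least as tight as the relaxation $\max\{\tr(AX):X\succeq0,\ \tr X=1,\ \sum_{i,j}|X_{ij}|\le k\}$ of \cite{AEJL}. This is \cite[Proposition 3]{LX}.
\item For (II), the inequality $v\le\lambda_{\max}(A_{T,T})$ and Step 3 use only the symmetry of $A$. So (II) remains exact when $A$ is not positive semidefinite.
\end{enumerate}

\subsection{Benders Decomposition}
For $z\in\Zbar$, let $H(z)$ be the optimal value of the relaxation of (I) with $z$ fixed. Li and Xie replace $H$ by the cheaper function
\[
\overline H(z):=\min_{t\in[0,1]^n}\Big\{\lambda_{\max}\Big(\sum_i(1-t_i)c_ic_i^\top\Big)+\sum_it_i\|c_i\|_2^2z_i\Big\},
\]
written there in the variables $\mu_i=t_i\|c_i\|_2^2$. The next statement contains their Theorem 3.

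\begin{corollary}\label{benders}
For $z\in\Zbar$ we have $H(z)\le\overline H(z)\le\min\{k,\|z\|_0/k\}\,w^*$. For $z\in Z$ we have $H(z)=\overline H(z)=\lambda(\supp(z))$.
\end{corollary}

\begin{proof}
The term $c_i^\top W_ic_i$ is at most $c_i^\top Xc_i$ and at most $\|c_i\|_2^2z_i$. Weight these bounds by $1-t_i$ and $t_i$, sum over $i$, and apply \eqref{trace}. This gives $H(z)\le\overline H(z)$. Taking every $t_i=1$ gives $\overline H(z)\le kw^*$. Taking $t_i=0$ on $T=\supp(z)$ and $t_i=1$ elsewhere gives $\overline H(z)\le\lambda(T)$, to which \eqref{mean} applies. For binary $z$, Step 3 gives $H(z)\ge\lambda(T)$.
\end{proof}

\subsection{A Stronger Gap for Formulation (II)}
In their conclusion, Li and Xie expect that their gaps can be improved. For (II) this follows by using both row constraints in Step 2. The argument combines the column truncation of \cite{CPR} with the standard splitting of a vector into an $\ell_2$-bounded and an $\ell_\infty$-bounded part; see \cite{DMW} for a related comparison of $\ell_1$ and $\ell_0$ constraints. We have not seen the resulting bound stated for (II).

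\begin{proposition}\label{sharp}
The relaxation value of {\rm(II)} is at most $\sqrt{2k}\,w^*$, and hence at most $(2n)^{1/3}w^*$.
\end{proposition}

\begin{proof}
Fix $i$. Let $S$ index the $k$ largest of the numbers $|A_{ij}|$, let $\tau$ be the smallest of those $k$, and put $b_j=\max\{|A_{ij}|-\tau,0\}$. Then $b$ vanishes off $S$, and by \eqref{lam},
\[
\|b\|_2^2+k\tau^2\le\sum_{j\in S}(b_j+\tau)^2=\sum_{j\in S}(c_j^\top c_i)^2\le w^*\|c_i\|_2^2\le(w^*)^2 .
\]
Since $|A_{ij}|\le b_j+\tau$ for every $j$, the two constraints on row $i$ give
\[
\sum_jA_{ij}X_{ij}\le\big(\|b\|_2+\tau\sqrt k\big)\sqrt{X_{ii}z_i}\le\sqrt2\,w^*\sqrt{X_{ii}z_i}.
\]
Sum over $i$, using $\sum_i\sqrt{X_{ii}z_i}\le\sqrt k$ by Cauchy--Schwarz. The second bound follows from Theorem~\ref{main} and $\min\{\sqrt{2k},n/k\}^3\le2k\cdot n/k=2n$.
\end{proof}

\section{The MILP with Arbitrary Accuracy}\label{sec:milp}
Fix $\epsilon>0$, bounds $w_L\le w^*\le w_U$, and an integer $m\ge0$ with $h:=2^{-m}(w_U-w_L)\le\epsilon$. The third formulation in \cite{LX} maximizes $w$ over $z\in Z$, $y\in\{0,1\}^d$, $\alpha\in\{0,1\}^m$ and vectors $x,\delta_{i1},\delta_{i2},\sigma_j,\mu_{\ell1},\mu_{\ell2}\in\R^d$, subject to
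\begin{equation}\label{prog}
\begin{aligned}
&x=\delta_{i1}+\delta_{i2},\quad\|\delta_{i1}\|_\infty\le z_i,\quad\|\delta_{i2}\|_\infty\le1-z_i,\quad\forall i\in[n],\\
&x=\textstyle\sum_j\sigma_j,\quad\sum_jy_j=1,\quad\|\sigma_j\|_\infty\le y_j,\quad\sigma_{jj}=y_j,\quad\forall j\in[d],\\
&x=\mu_{\ell1}+\mu_{\ell2},\quad\|\mu_{\ell1}\|_\infty\le\alpha_\ell,\quad\|\mu_{\ell2}\|_\infty\le1-\alpha_\ell,\quad\forall\ell\in[m],\\
&w=w_U-(w_U-w_L)\textstyle\sum_\ell2^{-\ell}\alpha_\ell,\\
&\big\|\textstyle\sum_ic_ic_i^\top\delta_{i1}-w_Ux+(w_U-w_L)\sum_\ell2^{-\ell}\mu_{\ell1}\big\|_\infty\le\epsilon .
\end{aligned}
\end{equation}
Let $\widehat w(\epsilon)$ be its optimal value. Let $\overline w(\epsilon)$ be the optimal value when $z$ ranges over $\Zbar$ while $y$ and $\alpha$ stay binary.

\begin{theorem}\label{milp}
With $\theta:=(\sqrt d+1)/2$, we have
\begin{enumerate}[(i)]
\item $0\le\widehat w(\epsilon)-w^*\le\epsilon\sqrt d$; and
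\item $\overline w(\epsilon)\le\theta\min\{k,\ n/k+n-k\}\,w^*+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Part (i) is \cite[Theorem 6]{LX}. The lower bound printed there is $\epsilon$, evidently a misprint: the proof there claims $-\epsilon$, and $\epsilon$ is impossible when $w_U=w^*$. Since $1\le\theta\le\sqrt d$, Part (ii) implies the bound $\min\{k\theta,\ (n/k)\sqrt d+(n-k)\theta\}\,w^*+\epsilon\sqrt d$ of \cite[Theorem 7]{LX}.

\section{Conclusion}\label{sec:end}
For both MISDPs, exactness and the optimality gap are the two extreme cases of the support bound \eqref{key}. We have not revisited the explicit dual programs, the greedy and local search algorithms, or the extensions to sparse SVD and fair PCA in \cite{LX}. We do not know whether the order $\sqrt k$ in Proposition~\ref{sharp} is best possible.

\appendix
\section{Proof of Theorem~\ref{milp}}\label{app}
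Because $y$ and $\alpha$ are binary, the second line of \eqref{prog} says that $\|x\|_\infty=x_j=1$ for some $j$, and the third says that $\mu_{\ell1}=\alpha_\ell x$. The last two lines therefore read
\[
w\in\{w_L+h,\ w_L+2h,\ \dots,\ w_U\},\qquad
\|g-wx\|_\infty\le\epsilon,\qquad\text{where } g:=\sum_ic_ic_i^\top\delta_{i1}.
\]

\noindent\textbf{Part (i).} If $z$ is binary with support $T$, the first line says that $\delta_{i1}=z_ix$, so $g=C_TC_T^\top x$. Hence
\[
w\|x\|_2^2=x^\top g+x^\top(wx-g)\le w^*\|x\|_2^2+\epsilon\sqrt d\,\|x\|_2 .
\]
As $\|x\|_2\ge1$, we get $w\le w^*+\epsilon\sqrt d$. Conversely, choose an optimal $T$ and a top eigenvector $x$ of $C_TC_T^\top$, scaled so that an entry of largest modulus equals $1$. Choose an allowed $w$ in $[w^*,w^*+h]$. Then $\|g-wx\|_\infty=w-w^*\le\epsilon$, so this $w$ is feasible.

\medskip
\noindent\textbf{Part (ii).} Let $M\in\mathcal S^d_+$ have top eigenvalue $\rho$. The matrix $M-\frac\rho2I$ has spectral norm at most $\frac\rho2$, so every $p\in\R^d$ satisfies
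\begin{equation}\label{buz}
\|Mp\|_\infty\le\tfrac\rho2\|p\|_2+\tfrac\rho2\|p\|_\infty\le\theta\rho\,\|p\|_\infty .
\end{equation}
(This centering is a standard way to prove Buzano's inequality \cite{Bu}.) Apply \eqref{buz} to each term of the two expressions
\[
g=\sum_ic_ic_i^\top\delta_{i1}=CC^\top x-\sum_ic_ic_i^\top\delta_{i2}.
\]
The first gives $\|g\|_\infty\le\theta w^*\sum_iz_i=\theta kw^*$. The second, with \eqref{mean} for $T=[n]$, gives $\|g\|_\infty\le\theta(n/k+n-k)w^*$. Finally, $w\le\|wx\|_\infty\le\|g\|_\infty+\epsilon$. \qed

\end{document}
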